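# The Price of Least Action in Visual Environments: Order, Contrast and Speed of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betti and Gori learn convolutional filters by integrating, forward in time, the Euler–Lagrange equation of an action weighted by $e^{\theta t}$. They single out fourth order as the simplest choice that gives both a minimum and a stable equation. We determine how much higher orders can gain, for quadratic actions whose regularizer has constant coefficients. Let $\kappa>1$ be the ratio between the stiffness at full contrast and at null signal, and require minimality and stability at all intermediate contrasts.

With the visual terms that their model gives on a still frame, nothing is gained. At every order the relaxation rate $r$ at null signal satisfies $\kappa<1+\theta^2/(r(\theta-r))$, and one fourth-order law is the unique extremal. With arbitrary constant visual terms that leave the leading coefficient unchanged, the best rate of a law of order $2m$, with $m$ even, lies between
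$$\frac\theta2\,\frac{m}{m-1+\sqrt\kappa}\qquad\text{and}\qquad\frac\theta2\,\frac{m+1}{m+\sqrt\kappa}.$$
A fixed fraction of $\theta$ therefore requires an order proportional to $\sqrt\kappa$, while second order suffices without minimality. Finally, for at least two filter coefficients read off latent variables, under a convex quadratic loss whose bounded Hessian varies arbitrarily in time, the best rate is $\theta\min(1,m/\kappa)$ up to absolute constants.

## 1 Introduction

The theory of Betti and Gori [1] asks two things of a law of learning. It must come from an action that has a true minimum, and it must be stable when run forward from initial conditions. Their law has order four, which they present as the least order that meets both demands. Later work develops this point [2] and proves existence of minimizers more generally [3]. These results give admissible parameters. They do not say how fast such a law can learn, or whether a richer action would do better.

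The same tension appears in optimization. Accelerated gradient flows are stationary curves of weighted actions [4]. Zhang, Orvieto and Daneshmand [5] showed that, on quadratic losses, the second-order flow with constant damping minimizes its action on all intervals only when it does not oscillate, which excludes acceleration. They suggested higher-order equations as a possible remedy. Morteza and Wright [6] recently settled eventual minimality of the second-order Nesterov flow for power objectives. Muehlebach and Jordan [7] bounded the rates of flows of any order under a normalization of time or a bound on the roots, with no variational structure.

Here we treat all orders and find the trade-off that minimality imposes between order, conditioning and speed. On still frames it is determined up to an additive constant in the order. To our knowledge no such trade-off was known.

We view the question as a gain margin problem, following Tannenbaum [8] and its use in optimization [9]. The classical argument takes a square root and applies the Schwarz lemma. That alone gives no bound here, because the relevant interpolation condition sits at infinity, on the boundary of the half-plane. The additional step is an inequality for a sum of roots, which holds because the action is nonnegative.

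## 2 Driving principles and main results

Fix $\theta>0$ and $m\ge1$. Consider the actions
$$\mathcal A_\lambda(q)=\frac12\int_0^T e^{\theta t}\,(R+\lambda V)\,dt,\qquad 0\le\lambda\le1. \tag{1}$$
The regularizer $R$ and the visual term $V$ are real quadratic forms in $q,\dot q,\dots,q^{(m)}$ with constant coefficients. The coefficient of $(q^{(m)})^2$ is positive in $R$ and zero in $V$. The blurring process of [1] multiplies the video by $\rho\in[0,1]$, which gives $\lambda=\rho^2$. Thus $\lambda=0$ is night and $\lambda=1$ is full contrast.

If $R+\lambda V=\sum L_{jk}q^{(j)}q^{(k)}$ with $L$ symmetric, the Euler–Lagrange equation is $p_\lambda(\partial_t)q=0$, where
$$p_\lambda(s)=\sum L_{jk}(-s-\theta)^js^k.$$
It has order $2m$. Put
$$w=s+\theta/2,\qquad z=s(s+\theta),\qquad P_\lambda(w)=p_\lambda(s).$$
The polynomial $P_\lambda$ is even and affine in $\lambda$, and its leading coefficient does not depend on $\lambda$. We judge a law by three principles.

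- *Minimality.* For all $T$ and $\lambda$, the action is nonnegative on variations compactly supported in $(0,T)$. This is necessary for a minimum to exist on every horizon. Substituting $q=e^{-\theta t/2}\psi$ and applying Plancherel's theorem to $\psi$ shows that it is equivalent to $P_\lambda(iy)\ge0$ for all real $y$.
- *Speed.* The law has *rate* $r>0$ if all roots of all $p_\lambda$ satisfy $\operatorname{Re}s\le-r$. Evenness forces $r\le\theta/2$. We write $a=\theta/2-r$, so the condition is $|\operatorname{Re}w|\le a$.
- *Fidelity.* The *range* is $\kappa=p_1(0)/p_0(0)$. It plays the role of a condition number. If $V$ is evaluated at $q-q_*$, the equilibrium at full contrast is $(1-1/\kappa)q_*$, so $1/\kappa$ is the bias caused by the regularizer.

Without minimality there is no trade-off. The heavy ball, with $R=\dot q^2-\theta^2q^2/4$ and $V=-(\kappa-1)\theta^2q^2/4$, has rate $\theta/2$ for every $\kappa>1$.

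The discretized, time-local action of [1] contains (1). Take the weight $e^{\theta t}$, a still frame with zero optical flow, and attention fixed on one pixel with patch $\Gamma$. The direction in which all $n$ filters equal $\Gamma$ is an eigenvector of every quadratic term. Along it, in the notation of [1],
$$V=|\Gamma|^2\big[(1-\lambda_C+n\lambda_1)q^2+\lambda_M\dot q^2\big].$$
The other visual terms are piecewise linear and do not affect the linearization away from their kinks. When $1+n\lambda_1>\lambda_C$, this has the form
$$V=\Lambda(q^2+\tau\dot q^2),\qquad\Lambda>0,\quad\tau\ge0. \tag{2}$$

**Q1.** *Does a regularizer of higher order improve this law?*

**Theorem 1.** *Let $V$ be as in (2), and let (1) satisfy minimality. Suppose that every $p_\lambda$ has its roots in $\operatorname{Re}s<0$, and that those of $p_0$ lie in $\operatorname{Re}s\le-r<0$. Then, whatever $m$ is,*
$$\kappa<1+\frac{\theta^2}{r(\theta-r)}.$$
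*For $\tau=0$, the regularizer $R=((\partial_t+r)^2q)^2$ admits every $\kappa>1$ below this bound. A regularizer whose polynomial $p_0$ is not a multiple of this one has a strictly smaller supremum.*

**Q2.** *What is the best rate if the visual term may also be redesigned?*

For the impossibility result we also allow coupled coefficients $q\in\mathbb R^d$. Then $P_\lambda$ is a matrix polynomial, Hermitian on the imaginary axis, and its roots are those of its determinant. The block of $R$ in $q^{(m)}$ is positive definite, and that of $V$ is zero. Minimality means $P_\lambda(iy)\succeq0$, and range $\kappa$ means $p_1(0)=\kappa p_0(0)$.

**Theorem 2.** *Let $\kappa>1$. In any dimension $d$, an action (1) with minimality, range $\kappa$ and rate $r$ satisfies*
$$r\le\frac\theta2\,\frac{m+1}{m+\sqrt\kappa}. \tag{3}$$
*For every even $m$ there is a scalar action (1), with $R+\lambda V$ a sum of squares, that has range $\kappa$ and rate*
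$$r=\frac\theta2\,\frac{m}{m-1+\sqrt\kappa}. \tag{4}$$

**Q3.** *What survives when the scene moves?*

A *latent law* has filters $q=Q(\partial_t)\xi\in\mathbb R^d$, where $Q$ is a real polynomial of degree less than $m$. Its action is
$$\frac12\int_0^Te^{\theta t}\Big(\sum_{i=1}^dR(\xi_i,\dots,\xi_i^{(m)})+q\cdot H(t)q\Big)dt. \tag{5}$$
Here $H(t)$ is smooth and symmetric, with $0\preceq H(t)\preceq I$. Taking $H=\lambda I$ gives (1) in each coordinate and defines the range. The law has *moving rate* $r\in(0,\theta/2]$ if, for every such $H$, every solution of its Euler–Lagrange equation is $O(e^{-r't})$ for all $r'<r$.

**Theorem 3.** *Let $d\ge2$, $m\ge2$ and $\kappa>1$. A latent law with range $\kappa$ and moving rate $r$ satisfies*
$$r\le\frac{m\theta}{\kappa+2m-1}.$$
*Conversely, for an absolute constant $c_*>0$, there is a latent law with $R$ a square, range $\kappa$ and moving rate $c_*\theta\min(1,m/\kappa)$.*

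## 3 Fourth order under the visual constraints

We prove Theorem 1. The argument is related to the secant condition for cascades of first-order lags [10]. Here complex roots are allowed and their number is unbounded.

Put $c_0=r(\theta-r)$ and $L=\theta^2/c_0\ge4$. If $m$ is odd, the stable polynomial $p_0$ has negative leading coefficient. Then $p_0(0)<0$ and $\kappa<1$. So assume that $m$ is even, in which case $\kappa=1+\Lambda/p_0(0)$.

**Factorization.** Pair each root $-\sigma_j$ of $p_0$ with the root $\sigma_j-\theta$. This gives
$$\frac{p_0(s)}{p_0(0)}=\prod_{j=1}^m\Big(1+\frac z{c_j}\Big),\qquad c_j=\sigma_j(\theta-\sigma_j),\qquad\operatorname{Re}c_j\ge c_0.$$
On the line $\operatorname{Re}s=-\theta/2$, the variable $z$ covers $(-\infty,-\theta^2/4]$. By minimality, a real $c_j>\theta^2/4$ therefore has even multiplicity. So the product splits into two kinds of factors:

- *simple factors* $1+z/c_j$, with $c_0\le c_j\le\theta^2/4$;
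- *pairs* $(1+z/c_j)(1+z/\bar c_j)$.

The number of simple factors is even. Every factor is a real stable polynomial in $s$, so its phase at $s=i\omega$ increases from $0$ as $\omega$ increases.

We have $p_\lambda=p_0+\lambda\Lambda(1-\tau z)$. At $s=i\omega$ with $\omega>0$, the number $1-\tau z$ has modulus at least $1$ and phase in $(-\pi/2,0]$. The phase of $p_0$ tends to $m\pi$. Hence at some $\omega>0$ the ratio $p_0/(1-\tau z)$ is negative and the phase of $p_0$ is at most $\pi$. Stability for all $\lambda$ forces $\Lambda<|p_0(i\omega)|$ there. It therefore suffices to show that
$$|p_0(i\omega)|\le L\,p_0(0)\quad\text{whenever the phase of }p_0(i\omega)\text{ lies in }(0,\pi]. \tag{6}$$

**First case: every simple factor has $c_j\ge\omega^2$.** The region
$$\Sigma=\{\varrho e^{i\psi}:0\le\psi\le\pi,\ 0\le\varrho\le L^{\psi/\pi}\}$$
is bounded by a segment and a half turn of a logarithmic spiral. It is convex, and the points of the spiral are extreme.

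For $0\le\nu\le1$ let $\gamma(\nu)=1-\nu^2+i\nu\sqrt L$. Then
$$\frac{d\log|\gamma|}{d\arg\gamma}=\frac1{\sqrt L}\Big(2\nu+\frac{(L-4)\nu}{1+\nu^2}\Big)$$
is strictly increasing. So $\log|\gamma|$ is a strictly convex function of $\arg\gamma$. The endpoints $1$ and $i\sqrt L$ lie on the spiral, and hence $\gamma(\nu)\in\Sigma$.

Let $x\ge\max(c_0,\omega^2)$ and $\nu=\omega/\sqrt x$. The point $1+z/x=1-\nu^2+i\nu\theta/\sqrt x$ lies on the segment from $1-\nu^2$ to $\gamma(\nu)$. Thus it belongs to $\Sigma$. Its phase is at most $\pi/2$, so its square belongs to $\Sigma$ too. In particular all simple factors lie in $\Sigma$.

A pair with $c_j=x+iv$ equals
$$\frac{x^2}{x^2+v^2}\Big(1+\frac zx\Big)^2+\frac{v^2}{x^2+v^2}.$$
Its imaginary part has the sign of $x-\omega^2$, and its phase is at most $\pi$. So $x\ge\omega^2$, and the pair lies in $\Sigma$ by convexity.

All factors lie in $\Sigma$ and their phases sum to at most $\pi$. This proves (6). Equality requires total phase $\pi$ and every factor on the spiral. That forces $c_j=c_0=\omega^2$ for all $j$, and then $m=2$.

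**Second case: a simple factor has $c_1<\omega^2$.** Its phase exceeds $\pi/2$, so the other factors have total phase $\psi<\pi/2$. Let $\chi=\arg z\in(\pi/2,\pi)$. The ray $\{1+tz:t\ge0\}$ has polar equation
$$\varrho(\phi)=\frac{\sin\chi}{\sin(\chi-\phi)},\qquad0\le\phi<\chi.$$
Simple factors lie on this ray. A pair $B$ satisfies $\operatorname{Im}((B-1)/z)=|c_j|^{-2}\operatorname{Im}z>0$, which gives $|B|<\varrho(\arg B)$.

The function $\log\varrho$ is convex and vanishes at $0$, so it is superadditive. The product of the other factors therefore has modulus at most $|1+z/x|$, where $x$ is defined by $\arg(1+z/x)=\psi$. Since $\psi<\pi/2$, we have $x>\omega^2>c_1$. Since the other factors include a second simple one, $x\le\theta^2/4$.

The product $(z+c_1)(z+x)$ has phase at most $\pi$, which means $\omega^2\le(c_1+x)/2$. Its roots in $s$ are real, so its modulus increases with $\omega$. Evaluating at the endpoint gives
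$$|z+c_1|\,|z+x|\le\frac{(x-c_1)^2}4+\frac{\theta^2(c_1+x)}2<\theta^2x.$$
Thus $|p_0(i\omega)|/p_0(0)<\theta^2/c_1\le L$. This proves (6), with strict inequality.

**Addressing Q1.** The regularizer $((\partial_t+r)^2q)^2$ has $p_0=(z+c_0)^2$. For $\omega>0$ this is negative only at $\omega^2=c_0$, where it equals $-Lp_0(0)$. With $\tau=0$, no root reaches the imaginary axis while $\Lambda<Lp_0(0)$. Together with the equality case above, this completes the proof of Theorem 1. ∎

In particular, (2) forces $r<2\theta/(\kappa-1)$ at every order.

## 4 Cognitive actions of arbitrary order

We use the variable $u=s+r=w-a$. The following lemma is Richards' form of the Schwarz lemma [11], stated for matrices.

**Lemma 4.** *Let $f$ be a holomorphic $d\times d$ matrix function on $\operatorname{Re}u>0$ whose eigenvalues have positive real part. Suppose $f(r)=KI$ with $K>0$, and $f\to I$ at infinity. Then $\det(uf+rK)$ has no zeros. The function $\det(uf-rK)$ vanishes only at $u=r$, to order $d$.*

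*Proof.* No eigenvalue of $uf$ is a negative real number, which gives the first claim. The function
$$S=\frac{u+r}{u-r}(f-K)(f+K)^{-1}$$
is holomorphic. By Vesentini's theorem [12], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. For $S$ it has upper limit at most $0$ on the imaginary axis, and it is negative near infinity. So the spectral radius of $S$ is less than $1$ everywhere. The identity $2(uf-rK)=(u-r)(f+K)(I+S)$ gives the second claim. ∎

We now prove (3). Replace $P_0$ and $P_1$ by $P_0+\eta I$ and $P_1+\kappa\eta I$, with $\eta>0$ small, and lower $r$ slightly. This preserves $\kappa$, and the roots move continuously, uniformly in $\lambda$. Since (3) is continuous in $r$, we may assume that $a>0$ and that $P_0,P_1$ are positive definite on the imaginary axis. Set
$$K=\sqrt\kappa,\qquad c=rK,\qquad W(w)=(w-a)^2P_1(w)-c^2P_0(w).$$
By avoiding finitely many values of $r$, we may also assume $\det W(0)\ne0$. Let $w_j$ be the zeros of $\det W$ in $\operatorname{Re}w>0$, with multiplicity. We bound $\sum\operatorname{Re}w_j$ from both sides.

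**Speed confines the zeros.** On $\operatorname{Re}w>a$, the function $F=P_0^{-1}P_1$ is holomorphic. It has no eigenvalue in $(-\infty,0]$, since such an eigenvalue would give a root of some $P_\lambda$. Its principal square root $f$ satisfies Lemma 4, and
$$W=P_0\,(uf+c)(uf-c).$$
So $d$ of the $w_j$ equal $a+r$, and all the others have real part at most $a$.

**Counting the zeros.** The imaginary part of the matrix $W(iy)$ is $-2ayP_1(iy)$, which is definite for $y\ne0$. On each half-line $y<0$ and $y>0$, all eigenvalues of $W(iy)$ therefore stay in one open half-plane. Hence $\arg\det W(iy)$ changes by at most $2\pi d$ along the whole axis.

The degree of $\det W$ is $(2m+2)d$. By the argument principle there are at most $(m+2)d$ zeros $w_j$. Consequently
$$\sum_j\operatorname{Re}w_j\le d\,(a+r)+(m+1)\,d\,a. \tag{7}$$

**Minimality bounds their sum from below.** Define
$$\Phi(w,\beta)=\det\Big[\big((w-a)\beta-(w+a)\big)^2P_1(w)-c^2(\beta+1)^2P_0(w)\Big].$$
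This is a polynomial of degree $2d$ in $\beta$, with leading coefficient $\det W(w)$. Where $\det P_0\det W\neq0$, its roots are
$$\beta=\frac{(w+a)\phi+c}{(w-a)\phi-c}, \tag{8}$$
where $\phi$ runs over both square roots of each eigenvalue of $F(w)$.

On the imaginary axis these eigenvalues are positive, by minimality. So $\phi$ is real, and the numerator in (8) is minus the conjugate of the denominator. Hence $|\beta|=1$ on the axis. At infinity all the roots tend to $1$.

Let $\mathcal B(w)=\prod_j(w-w_j)/(w+\bar w_j)$. By Jensen's formula,
$$U(w):=\frac1{2\pi}\int_0^{2\pi}\log\left|\frac{\mathcal B(w)\,\Phi(w,e^{i\vartheta})}{\det W(w)}\right|d\vartheta=\log|\mathcal B(w)|+\sum_\beta\log^+|\beta|.$$
The first expression shows that $U$ is subharmonic in $\operatorname{Re}w>0$. The second shows that it tends to $0$ on the axis and at infinity. Therefore $U\le0$.

Let $w\to+\infty$ along the real axis. For the $d$ values of $\phi$ that tend to $1$, formula (8) gives $\beta=1+2(a+c)/w+o(1/w)$. Also $\log|\mathcal B|=-2\sum\operatorname{Re}w_j/w+o(1/w)$. So $U\le0$ implies
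$$d\,(a+c)\le\sum_j\operatorname{Re}w_j. \tag{9}$$
Combining (7) and (9) gives $r\sqrt\kappa\le r+(m+1)a$, which is (3).

**A matching action.** Let $m$ be even and let $r$ be given by (4). Choose the unit of time so that $a=1$. Then $K=\sqrt\kappa$ satisfies $c:=rK=r+m$.

Appendix A gives distinct imaginary numbers $u_1,\dots,u_m$, symmetric about $0$, such that
$$\varrho_j:=\frac{(u_j+r)(u_j+r+2)}{u_j+1}\prod_{k\ne j}\Big(1+\frac2{u_j-u_k}\Big)>0\qquad(1\le j\le m). \tag{10}$$
The polynomial $E(u)=\prod_j(u-u_j)$ is real and even. Put
$$A(w)=(w-1-r)E(w-1)=w^{m+1}-(1+c)w^m+\cdots.$$
Write the odd part of $A$ as $wN(w)$ and its even part as $-N(w)-cD(w)$. Then $N$ and $D$ are real, even and monic of degree $m$, and
$$uN-rKD=A=(u-r)E(u). \tag{11}$$

Define $Z=(KuD-rN)/A$. By (11), its numerator vanishes at $u=r$. So its only possible poles are the $u_j$, and $Z(\infty)=K$.

At $u=u_j$, equation (11) gives $KD=uN/r$. The definition of $N$ gives $2(u+1)N=(u+r+2)E(u+2)$ at the same point. The residue of $Z$ is therefore
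$$\frac{(u_j+r)N}{rE'(u_j)}=\frac{(u_j+r)(u_j+r+2)}{u_j+1}\cdot\frac{E(u_j+2)}{2rE'(u_j)}=\frac{\varrho_j}r.$$
Thus $Z=K+\sum_j(\varrho_j/r)/(u-u_j)$ has positive real part on $\operatorname{Re}u>0$. Solving (11) and the definition of $Z$ for $N$ and $D$ yields
$$N=\frac{E(u)(u+rZ)}{u+r},\qquad D=\frac{E(u)(r+uZ)}{K(u+r)}.$$
Neither vanishes on $\operatorname{Re}u>0$. Moreover $\operatorname{Re}(N/D)>0$ there, because
$$\operatorname{Re}\big[(u+rZ)\overline{(r+uZ)}\big]=r(1+|Z|^2)\operatorname{Re}u+(r^2+|u|^2)\operatorname{Re}Z.$$

Now take
$$R+\lambda V=(1-\lambda)\big(D(\partial_t+\tfrac\theta2)q\big)^2+\lambda\big(N(\partial_t+\tfrac\theta2)q\big)^2.$$
This has the form (1), since $N$ and $D$ are monic. Its polynomial is $P_\lambda=(1-\lambda)D^2+\lambda N^2$, which has no root in $\operatorname{Re}u>0$. So the rate is $r$. At $u=r$ we have $N/D=K$, so the range is $\kappa$. Theorem 2 is proved. ∎

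**Addressing Q2.** For $r<\theta/2$ put $\mu=r(\sqrt\kappa-1)/(\theta/2-r)$. The least $m$ that achieves rate $r$ at range $\kappa$ satisfies $\mu-1\le m<\mu+2$.

For $m=2$ the construction gives
$$p_0=(z+r\theta)^2,\qquad p_1=(z+\theta(\theta-r))^2,\qquad r=\frac\theta{1+\sqrt\kappa}.$$
The difference $p_1-p_0$ is that of a visual term $\Lambda(q^2+\tau\dot q^2)$ with $\tau=-2/\theta^2$. On a still frame, the obstruction in Theorem 1 thus comes from the sign of the motion term.

## 5 Moving scenes

We prove Theorem 3. The Euler–Lagrange equation of (5) is
$$p_0(\partial_t)\xi+Q(-\partial_t-\theta)\big[H(t)Q(\partial_t)\xi\big]=0. \tag{12}$$
Write $\pi_Q(s)=Q(s)Q(-s-\theta)$, so that $p_1=p_0+\pi_Q$.

**Rotating curvature.** We use the standard realization of a complex gain by a rotating real one. Suppose that $p_0(s)+\zeta\pi_Q(s)=0$ for some $\operatorname{Re}s>-r$ and $|\zeta-\frac12|\le\frac12$.

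Identify two coordinates of $\mathbb R^d$ with $\mathbb C$, and take $\xi=e^{st}$. Let $\vartheta(t)=\arg Q(s)+t\operatorname{Im}s$, with any initial angle if $Q(s)=0$. On this plane set
$$H(t)x=\tfrac12x+(\zeta-\tfrac12)e^{2i\vartheta(t)}\bar x,$$
and set $H=0$ on the other coordinates. The map on the plane is symmetric, with eigenvalues $\frac12\pm|\zeta-\frac12|\in[0,1]$, and $H(t)q=\zeta q$. So $\xi$ solves (12), which contradicts moving rate $r$.

It follows that on $\operatorname{Re}u>0$ the function $F=P_1/P_0$ is holomorphic and omits every value $1-1/\zeta$. These values fill the closed left half-plane, so $\operatorname{Re}F>0$.

Apply Lemma 4 with $f=F$ and $K=\kappa$. The polynomial $(w-a)P_1-r\kappa P_0$ has the root $a+r$, and its other $2m$ roots have real part at most $a$. Since $P_0$ and $P_1$ are even with the same leading coefficient, the sum of the roots is $a+r\kappa$. Hence $r\kappa\le r+2ma$, which is the first claim.

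**A matching latent law.** Let $r\le\theta/4$, and choose the unit of time so that $a=4$. Appendix B gives absolute constants $c_1,C_1>0$ and a real rational function $g=N/D$ with the following properties. We have $\deg N<\deg D=m$, and the zeros of $D$ lie in $0\le\operatorname{Re}w\le4$. For some $\Omega\ge c_1m$, the function $G(w)=g(w)g(-w)$ satisfies
$$\Big|G(w)-\frac\Omega{w-4}\Big|\le C_1\qquad(\operatorname{Re}w>4). \tag{13}$$

Put $\delta=1/(2C_1)$, $R=(D(\partial_t+\frac\theta2)\xi)^2$ and $Q(s)=\sqrt\delta\,N(s+\frac\theta2)$. Then $\pi_Q/p_0=\delta G$, and the roots of $p_0$ lie in $\operatorname{Re}s\le-r$. By (13), $\operatorname{Re}(\delta G)\ge-\frac12$ on $\operatorname{Re}s>-r$.

Stability follows by the argument of the circle criterion [13]. Fix $r'<r$ and put $y=Hq$. By (12), $q=-\mathcal Gy+q_0$. Here $\mathcal G$ is the causal convolution with transfer function $\delta G$, and $q_0$ solves $p_0(\partial_t)q_0=0$.

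Work in $L^2([0,T],e^{2r't}dt)$. Plancherel's theorem gives $\langle y,\mathcal Gy\rangle\ge-\frac12\|y\|^2$. Since $H\succeq H^2$,
$$\|y\|^2\le\langle y,q\rangle\le\tfrac12\|y\|^2+\|y\|\,\|q_0\|.$$
Thus $\|y\|\le2\|q_0\|$, which is bounded uniformly in $T$. Up to a solution of the homogeneous equation, $\xi$ is the convolution of $y$ with a kernel in the same weighted space. The Cauchy–Schwarz inequality gives $\xi=O(e^{-r't})$.

**Addressing Q3.** By (13), the range of this law is
$$1+\delta G(4+r)\ge\frac{\delta\Omega}r\ge\frac{\delta c_1m\theta}{16r},$$
where we used $\theta\le4a=16$. Take $c_*=\min(1/4,\delta c_1/16)$ and $r=c_*\theta\min(1,m/\kappa)$. The range is then at least $\kappa$. Decreasing $\delta$ makes it exactly $\kappa$ and preserves the stability argument. Theorem 3 is proved. ∎

## 6 Discussion

Fourth order is optimal among all orders for the visual terms (2). Once those terms may change, order becomes a resource. For large $\kappa$, a rate equal to a fixed fraction of $\theta$ needs order $\Theta(\sqrt\kappa)$ on still frames, and order $\Theta(\kappa)$ for latent laws under arbitrary changes of curvature. Several matters lie outside these results.

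- *The last unit of order.* One cannot replace $m$ by $m-1$ in (3). For $m=2$ and $r<\theta/4$, the roots of $p_0=(z+r\theta)^2$ satisfy $0<|\operatorname{Re}w|<a$. So $\lambda$ can be extended slightly below $0$, which enlarges the range beyond (4). We have not determined the exact optimum between (3) and (4).
- *Boundary conditions.* Minimality says that each solution minimizes the action among curves with its own boundary data. Our constructions do not enforce the natural conditions at a free right endpoint. Laws with resets or time-dependent regularizers, as in [2], are not covered.
- *Actual videos.* Theorem 3 allows every Hessian path with $0\preceq H(t)\preceq I$, and its model has no motion invariance term. A narrower class of videos may permit faster rates.

## Appendix A. Existence of the nodes

Conditions (10) are equations of Bethe type. We solve them by minimization, following Yang and Yang [14]. Van Diejen and Emsiz [15] use this method for zeros of hypergeometric orthogonal polynomials. Let
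$$\alpha(y)=\arctan\frac yr+\arctan\frac y{r+2}-\arctan y,$$
$$\mathcal E(y_1,\dots,y_m)=\sum_j\int_0^{y_j}\alpha(x)\,dx-\sum_{j<k}\int_0^{|y_j-y_k|}\arctan\frac2x\,dx.$$
The function $\alpha$ is odd and tends to $\pi/2$ at $+\infty$. So the first sum grows linearly, while the second grows only logarithmically. Hence $\mathcal E$ attains a minimum on the subspace $\mathcal Y=\{y:y_{m+1-j}=-y_j\}$.

The function $\mathcal E$ is a smooth function minus $\frac\pi2\sum_{j<k}|y_j-y_k|$. Suppose two coordinates of the minimizer coincide, and choose $h\in\mathcal Y$ with distinct coordinates. The one-sided derivatives in the directions $h$ and $-h$ then have a negative sum, which is impossible. So the coordinates are distinct.

The gradient at the minimizer is orthogonal to $\mathcal Y$. It also lies in $\mathcal Y$, because $\mathcal E$ is invariant under $y\mapsto(-y_m,\dots,-y_1)$. Hence it vanishes:
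$$\alpha(y_j)-\sum_{k\ne j}\arctan\frac2{y_j-y_k}=0.$$
For $u_j=iy_j$, the left side is an argument of the nonzero number $\varrho_j$. This proves (10).

## Appendix B. A rational approximation

Define $X_0=0$ and $X_{j+1}(w)=(j+1)/(w+jX_j(w))$. These are ratios of consecutive Meixner–Pollaczek polynomials [16], but we only need the recurrence.

By induction, for $j\ge1$ the function $X_j$ is real, odd, of degree at most $j$, and zero at infinity. It is holomorphic with positive real part on $\operatorname{Re}w>0$, so its poles are imaginary. Induction also gives $|X_j|\le1$ when $j\le n$ and $|w|\ge2n$.

With $x=X_j(w)$ and $y=X_j(w+2)$, we have
$$(w+1)(x+y)=2j(1+x)(1-y). \tag{14}$$
This is trivial for $j=0$. After clearing denominators, the case $j+1$ reads
$$(w+1)\big(2w+2+j(x+y)\big)=2\big(w+1+j(1+x)\big)\big(w+1-j(1-y)\big),$$
which reduces to $j$ times (14).

Let $X=X_n$ and $\operatorname{Re}w\ge3$. The Schwarz–Pick inequality $|X'|\le\operatorname{Re}X/\operatorname{Re}w$ gives $|X(w)|\le3|X(w-2)|$. Also $|1+X|\ge|X|$. So (14) yields
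$$|1-X(w)|=\frac{|w-1|}{2n}\,\frac{|X(w-2)+X(w)|}{|1+X(w-2)|}\le\frac{2|w|}n.$$
Together with the bound for $|w|\ge2n$, this gives $|1-X|\le4\varepsilon$, where $\varepsilon=\min(1,|w|/n)$. Now set
$$g(w)=\frac n{w-4}\Big(\frac{1+X(w)}2\Big)^2-X(w).$$
It vanishes at infinity and has degree at most $2n+1$. Its poles are imaginary or equal to $4$. On $\operatorname{Re}w\ge3$, with absolute implied constants,
$$g(-w)=X(w)-\frac n{w+4}\Big(\frac{1-X(w)}2\Big)^2=1+O(\varepsilon).$$
Hence $G=nh(w)/(w-4)+O(1)$, where $h=\frac14(1+X)^2g(-w)=1+O(\varepsilon)$ is holomorphic.

The quotient $n(h(w)-h(4))/(w-4)$ is $O(1)$ for $|w-4|\ge1$. By the maximum principle it is $O(1)$ inside that disc as well. So (13) holds with $\Omega=nh(4)$, and $\Omega\ge n/2$ once $n$ exceeds an absolute constant.

For large $m$, take $n=\lfloor(m-1)/2\rfloor$. For the finitely many remaining $m\ge2$, take $g=1/(w(w-4))$, which satisfies (13) with $\Omega=1/128$. In both cases, multiplying numerator and denominator by a power of $w$ makes $\deg D=m$.

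## References

1. A. Betti, M. Gori. Convolutional networks in visual environments. arXiv:1801.07110, 2018.
2. A. Betti, M. Gori, S. Melacci. Cognitive action laws: the case of visual features. arXiv:1808.09162, 2018.
3. A. Betti, M. Gori. Least action principles and well-posed learning problems. arXiv:1907.02517, 2019.
4. A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. *PNAS* 113, 2016.
5. P. Zhang, A. Orvieto, H. Daneshmand. Rethinking the variational interpretation of Nesterov's accelerated method. arXiv:2107.05040, 2021.
6. P. Morteza, S. Wright. When are Nesterov trajectories eventually locally minimizing? arXiv:2610.33341, 2026.
7. M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546, 2020.
8. A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.
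9. W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
10. E. D. Sontag. Passivity gains and the "secant condition" for stability. *Systems Control Lett.* 55, 2006.
11. P. I. Richards. A special class of functions with positive real part in a half-plane. *Duke Math. J.* 14, 1947.
12. E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4) 1, 1968.
13. G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part II. *IEEE Trans. Automat. Control* 11, 1966.
14. C. N. Yang, C. P. Yang. Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction. *J. Math. Phys.* 10, 1969.
15. J. F. van Diejen, E. Emsiz. Solutions of convex Bethe Ansatz equations and the zeros of (basic) hypergeometric orthogonal polynomials. arXiv:1903.00867, 2019.
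16. R. Koekoek, P. A. Lesky, R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, 2010.
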